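# Sharp Mean-Square Bounds for Constrained Attack-Resilient Estimation of Linear Stochastic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study simultaneous state and attack estimation for linear time-varying stochastic systems that satisfy the usual rank condition and known convex constraints. Wan, Kim, Hovakimyan and Voulgaris state that their projection algorithm CARE is practically exponentially stable in mean square. We show that this statement fails, and we prove sharp versions of it for two modified algorithms.

The first algorithm feeds back one projection per step, weighted by a cost-to-go matrix computed from the future model. On a given horizon, its cumulative mean-square error is at most that of the unconstrained filter. With nondegenerate Gaussian noise, no other deterministic weight, up to scale, has this property for all adaptively chosen constraints. The second algorithm uses any window of past constraints and is no worse than the unconstrained filter at every time. Both are stable when that filter is exponentially stable and its noise variance is bounded.

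In contrast, feeding back the customary inverse-covariance projection can increase the error by an arbitrarily large factor, even with two states and one fixed inequality. For Gaussian systems without an attack channel, we find the exact worst-case error of every weight in the fast-sampling limit.

## 1. Introduction

A cyber-physical system under false-data injection can be modeled as a plant driven by an unknown input [2]. The defender must estimate both the state and that input. Physical limits, such as actuator saturation or lane boundaries, supply extra information in the form of inequalities. A common way to use it is to project each estimate onto the feasible set and to continue filtering from the projected point.

One projection brings the estimate closer to the truth in the chosen norm. However, it can also move error from a direction that the filter forgets quickly to one that it forgets slowly. Repeated projections can therefore do harm.

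**Related work.** The minimum-variance unbiased estimator (MVUE) for systems with unknown inputs was developed in [3, 4, 5]. For equality constraints, the inverse error covariance is the best projection weight [7], and the same weight is customary for inequalities [8, 9]. Authors disagree on whether constrained estimates should be fed back; see [10, Section 4.1].

Wan et al. [1] combine the MVUE with this projection and feed back both the projected estimate and a reduced covariance. Their main result [1, Theorem 13] asserts that

$$\mathbb E\|\tilde x_k\|^2\le a e^{-bk}\,\mathbb E\|\tilde x_0\|^2+c \tag{1}$$

for some constants $a,b,c$, with a similar bound for the attack. It assumes Gaussian noise, a uniformly positive process covariance, and a rank restriction on the constraints.

Stability under constraints is also known for moving horizon estimation [11]. Astolfi et al. [12] modify an observer that has a quadratic Lyapunov function so that it respects a convex set and keeps its Lyapunov guarantees. This is the closest dynamic result to ours. It preserves an upper bound on the error, and such a bound can be far above the actual error of the original filter.

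For a single projection, it is classical that the metric of the loss never increases that loss. The inverse-covariance metric can increase it; see Lee [13] and the recent static analysis of Freyberger and Kappenberg [14]. We have not found the corresponding results for repeated projections inside a filter.

Our proofs use three established ideas: policy improvement [15], successive projections onto moving convex sets [16], and the energy estimate for reflected processes [17].

**Contributions.** We keep the rank condition of [1]. Our mean-square upper bounds allow singular or non-Gaussian process noise, adaptive attacks, and arbitrary closed convex constraints that contain the truth.

*i)* With cost-to-go weights, projection feedback has no larger cumulative error than the unconstrained filter on a given horizon (Theorem 7). With nondegenerate Gaussian noise and adaptive constraints, this property characterizes these weights (Theorem 14).

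*ii)* A receding-horizon algorithm gives the same comparison at every time and needs no future model (Theorem 8). It satisfies (1) with exactly the constants of the unconstrained filter (Theorem 12). In the Gaussian case, no estimator has a smaller state error bound that holds for all constraints (Proposition 13).

*iii)* For fast-sampled Gaussian systems without an attack channel, we find the limiting worst-case error of every weight (Theorem 15).

*iv)* CARE can diverge under the hypotheses of [1] (Proposition 16), so a change of algorithm is necessary. Inverse-covariance projection with fixed gains and constrained least squares can both lose an unbounded factor (Proposition 17). Against adaptive constraints, no deterministic weight gives projection feedback the pointwise guarantee in *ii)* for all systems (Theorem 18).

**Paper organization.** Section 2 gives two lemmas and the model. Section 3 presents the algorithms, and Section 4 analyzes them. Section 5 contains three examples, all treated analytically. Section 6 concludes.

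## 2. Preliminaries

**Notations.** We write $\tilde a=a-\hat a$ for an estimation error, $a(i)$ for an entry of a vector, and $t_-=\max(-t,0)$. For symmetric $W$, set $\langle a,b\rangle_W=a^\top Wb$ and $\|a\|_W^2=a^\top Wa$. For $W>0$, the projection onto a nonempty closed convex set $\mathcal K$ is $\Pi^W_{\mathcal K}$, and the distance to it is $\operatorname{dist}_W(\cdot,\mathcal K)$. We omit $W=I$.

**Projections.** We need two elementary facts.

**Lemma 1.** *(a) Let $p=\Pi^W_{\mathcal K}(a)$. If $z\in\mathcal K$, then*
$$\|z-p\|_W^2\le\|z-a\|_W^2-\|p-a\|_W^2.$$
*For arbitrary $z$, we have $\|z-p\|_W^2\le\|z-a\|_W^2+\operatorname{dist}_W(z,\mathcal K)^2$.*

*(b) Suppose $\langle p,a-p\rangle_W\ge0$, or equivalently $\|p-a/2\|_W\le\|a\|_W/2$. Then the set $\mathcal H=\{e:\langle a-p,e-p\rangle_W\le0\}$ contains $0$, and $p=\Pi^W_{\mathcal H}(a)$.*

**Proof:** Let $s=\|p-a\|_W$ and $r=\operatorname{dist}_W(z,\mathcal K)$. The projection is characterized by $p\in\mathcal K$ and $\langle z'-p,p-a\rangle_W\ge0$ for all $z'\in\mathcal K$. Taking $z'=\Pi^W_{\mathcal K}(z)$ gives $\langle z-p,p-a\rangle_W\ge-rs$. Hence
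$$\|z-p\|_W^2\le\|z-a\|_W^2-s^2+2rs,$$
which proves (a). Part (b) follows from the same characterization. ∎

**Gaussian tails.** For a random variable $Y\ge0$, write $Y\in\mathcal S(c)$ if
$$\mathbb Ee^{\lambda Y}\le(1-2\lambda c)^{-1/2}\quad\text{whenever }\lambda\ge0\text{ and }2\lambda c<1.$$
For $c>0$, Chernoff's bound then gives $\mathbb P(Y\ge tc)\le\sqrt t\,e^{(1-t)/2}$ for $t\ge1$.

**Lemma 2.** *Let $\|a\|^2\in\mathcal S(c)$. Let $\xi$ be centered Gaussian and independent of $a$, with $\mathbb E\|\xi\|^2=\tau$. Then $\|a+\xi\|^2\in\mathcal S(c+\tau)$. In particular, $\|\zeta\|^2\in\mathcal S(\mathbb E\|\zeta\|^2)$ for every Gaussian vector $\zeta$.*

**Proof:** Diagonalize the covariance of $\xi$, with eigenvalues $\tau_i$. Then
$$\mathbb E\big[e^{\lambda\|a+\xi\|^2}\mid a\big]=\prod_i\frac{\exp\big(\lambda a(i)^2/(1-2\lambda\tau_i)\big)}{\sqrt{1-2\lambda\tau_i}}\le\frac{\exp\big(\lambda\|a\|^2/(1-2\lambda\tau)\big)}{\sqrt{1-2\lambda\tau}}.$$
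Apply the hypothesis with $\lambda/(1-2\lambda\tau)$ in place of $\lambda$. For the last claim, note that the constant $c$ belongs to $\mathcal S(c)$. ∎

**Problem Formulation.** The plant is
$$x_{k+1}=A_kx_k+B_ku_k+G_kd_k+w_k,\qquad y_k=C_kx_k+v_k,\tag{2}$$
with state $x_k\in\mathbb R^n$, known input $u_k$, and unknown attack $d_k\in\mathbb R^{n_d}$. Put $z_k=(x_k,d_{k-1})$. At time $k\ge1$, the estimator receives $y_k$ and a nonempty closed convex constraint set $\mathcal Z_k$ for $z_k$. In [1], this set is a product of two polyhedra. The following assumption holds throughout.

**Assumption 3.** The system matrices are deterministic, and $\operatorname{rank}(C_kG_{k-1})=n_d$. There is a filtration $(\mathcal F_k)$ with these properties.

- The vectors $x_0,\hat x_0$ are $\mathcal F_0$-measurable, and $\mathbb E\|\tilde x_0\|^2<\infty$.
- The pair $(w_{k-1},v_k)$ is $\mathcal F_k$-measurable and independent of $\mathcal F_{k-1}$. It is centered, with covariance $\operatorname{diag}(Q_{k-1},R_k)$, where $Q_{k-1}\ge0$ and $R_k>0$.
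- The vectors $u_{k-1},d_{k-1}$ and the random set $\mathcal Z_k$ are $\mathcal F_k$-measurable.

The attack and the constraints may thus depend on past and current noise. The constraints are *valid* if $z_k\in\mathcal Z_k$ almost surely for every $k$. The *Gaussian case* means that $\tilde x_0$ and the noise pairs are Gaussian.

**Remark 4.** With nondegenerate Gaussian process noise and deterministic inputs, a fixed nontrivial state constraint cannot be valid. We cover this situation in two ways.

First, Theorems 7 and 8 include bounds for invalid constraints. Second, let $\Omega_k$ be the event that $z_j\in\mathcal Z_j$ for all $1\le j\le k$. For the analysis, replace each violated constraint by the whole space. The new constraints are valid, and the estimates up to time $k$ are unchanged on $\Omega_k$. Hence the bounds in Theorem 12(i)–(ii) hold for arbitrary constraints if the error at time $k$ is multiplied by $\mathbf 1_{\Omega_k}$.

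**Problem statement.** We seek feasible estimates that use current and past constraints. For a prescribed quadratic loss, their expected error should not exceed that of the unconstrained filter, whatever the attack and the valid constraints are.

## 3. Algorithm Design

### 3.1. Algorithm Statement

Fix deterministic gains such that
$$K_kC_kG_{k-1}=G_{k-1},\qquad M_kC_kG_{k-1}=I.\tag{3}$$
The gains of the unconstrained MVUE satisfy (3) [4]. One filter step is
$$\hat x_k^-=A_{k-1}\hat x_{k-1}+B_{k-1}u_{k-1},\quad \nu_k=y_k-C_k\hat x_k^-,\quad \hat z_k^u=(\hat x_k^-+K_k\nu_k,\;M_k\nu_k).\tag{4}$$
The *baseline* iterates (4) without projection. Its estimates are denoted by $\hat z_k^\circ$. Define
$$F_k=\begin{bmatrix}(I-K_kC_k)A_{k-1}&0\\-M_kC_kA_{k-1}&0\end{bmatrix},\qquad\Phi_{k,j}=F_k\cdots F_{j+1},\qquad\Phi_{k,k}=I.$$

**Algorithm 1 (projection feedback).** Given deterministic weights $W_k>0$, perform (4) and set
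$$\hat z_k=(\hat x_k,\hat d_{k-1})=\Pi^{W_k}_{\mathcal Z_k}(\hat z_k^u).$$

For loss matrices $S_k>0$, the *cost-to-go weights* solve
$$W_k=S_k+F_{k+1}^\top W_{k+1}F_{k+1}.\tag{5}$$
On a finite horizon $N$, we take $W_N=S_N$. On the infinite horizon, we take $W_k=\sum_{j\ge k}\Phi_{j,k}^\top S_j\Phi_{j,k}$ when the series converges. With constant matrices, (5) is one Lyapunov equation. In general, it requires the future model.

**Algorithm 2 (receding horizon).** Run the baseline. To estimate $t_k=Tz_k$ for a given matrix $T$, choose a window length $L\ge0$ and put $j_0=\max(1,k-L)$.

1. Set $g_{j_0-1}=0$.
2. For $j=j_0,\dots,k$, in this order, set
$$\mathcal K_j=\operatorname{cl}\,T\Phi_{k,j}(\mathcal Z_j-\hat z_j^\circ),\qquad g_j=\Pi_{\mathcal K_j}(g_{j-1}).$$
3. Output $\hat t_k=T\hat z_k^\circ+g_k$.

The output lies in $\operatorname{cl}\,T\mathcal Z_k$. For polyhedral constraints, it takes at most $L+1$ quadratic programs. The choices $T=[I\;0]$ and $T=[0\;I]$ estimate the state and the attack. The case $L=0$ is the classical projection without feedback.

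### 3.2. Algorithm Derivation

**Error recursion.** Let $e_k=z_k-\hat z_k$, and define $e_k^u$ and $e_k^\circ$ in the same way. Put $e_0=e_0^\circ=(\tilde x_0,0)$.

**Proposition 5.** *For every attack,*
$$e_k^u=F_ke_{k-1}+\eta_k,\qquad e_k^\circ=F_ke_{k-1}^\circ+\eta_k,\tag{6}$$
*where $\eta_k=(w_{k-1}-K_kv_k',\,-M_kv_k')$ and $v_k'=C_kw_{k-1}+v_k$.*

**Proof:** We have $\nu_k=C_kA_{k-1}\tilde x_{k-1}+C_kG_{k-1}d_{k-1}+v_k'$. Substitute this in (4). By (3), the attack cancels from both errors. ∎

Write $\Sigma_k=\mathbb E\eta_k\eta_k^\top$ and $P_k=\mathbb Ee_k^\circ e_k^{\circ\top}$. Neither depends on the attack or the constraints. Since $M_k$ is onto, $Q_{k-1}>0$ implies $\Sigma_k>0$.

If only the state is constrained and estimated, one may take $z_k=x_k$ and keep only the state blocks. We call this the *state-only form*. The analysis of both algorithms uses only (6), so it covers this form as well.

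**Choice of the weight.** The next identity shows which loss a given weight protects.

**Lemma 6.** *Suppose that each step (4) is followed by an arbitrary adapted correction with square-integrable error. Let $W_k$ be deterministic and symmetric. Set*
$$\sigma_k=\|e_k^u\|_{W_k}^2-\|e_k\|_{W_k}^2,\qquad D_k=W_k-F_{k+1}^\top W_{k+1}F_{k+1}\ \ (k<N),\qquad D_N=W_N.$$
*Then*
$$\sum_{k=1}^N\mathbb E\|e_k\|_{D_k}^2=\sum_{k=1}^N\operatorname{tr}(D_kP_k)-\sum_{k=1}^N\mathbb E\sigma_k.\tag{7}$$

**Proof:** The vector $\eta_k$ is centered and independent of $e_{k-1}$. Thus
$$\mathbb E\|e_k\|_{W_k}^2=\mathbb E\|F_ke_{k-1}\|_{W_k}^2+\operatorname{tr}(W_k\Sigma_k)-\mathbb E\sigma_k.\tag{8}$$
Summing shows that the left side of (7) equals
$$\mathbb E\|F_1e_0\|_{W_1}^2+\sum_k\operatorname{tr}(W_k\Sigma_k)-\sum_k\mathbb E\sigma_k.$$
The baseline satisfies the same identity with $\sigma_k=0$. Subtract the two identities. ∎

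Projection with weight $W_k$ onto a valid constraint gives $\sigma_k\ge0$. It therefore protects the loss $D_k$, and (5) makes this the prescribed loss.

## 4. Performance and Stability Analysis

### 4.1. Performance Analysis

Theorem 6 of [1] compares an estimate with its value just before the last projection. That value already contains all earlier projections. Here we compare with the baseline, which never projects.

**Theorem 7.** *Run Algorithm 1 with cost-to-go weights. If the constraints are valid, then*
$$\sum_{k=1}^N\mathbb E\|e_k\|_{S_k}^2\le\sum_{k=1}^N\operatorname{tr}(S_kP_k)+\operatorname{tr}\big((W_N-S_N)P_N\big)-\sum_{k=1}^N\mathbb E\|\hat z_k-\hat z_k^u\|_{W_k}^2.\tag{9}$$
*With the weights for horizon $N$, the cumulative error is therefore at most that of the baseline. It is strictly smaller if the baseline is infeasible with positive probability at some $k\le N$.*

*For arbitrary constraints, (9) holds with its last term replaced by $+\sum_k\mathbb E\operatorname{dist}_{W_k}(z_k,\mathcal Z_k)^2$.*

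**Proof:** We may assume that the expected squared distances are finite. Lemma 1(a) and induction then show that the errors are square integrable.

In Lemma 6, we have $D_k=S_k$ for $k<N$ and $D_N=W_N\ge S_N$. Lemma 1(a) gives $\sigma_k\ge\|\hat z_k-\hat z_k^u\|^2_{W_k}$ for valid constraints. In general, it gives $\sigma_k\ge-\operatorname{dist}_{W_k}(z_k,\mathcal Z_k)^2$. This proves both bounds.

If the last sum in (9) vanishes, Algorithm 1 agrees with the baseline almost surely. The baseline is then feasible almost surely. ∎

For Algorithm 2 at time $k$, put $\tau_j=\mathbb E\|T\Phi_{k,j}\eta_j\|^2$.

**Theorem 8.** *Run Algorithm 2 with any $k$, $T$ and $L$. If the constraints are valid, then*
$$\mathbb E\|\tilde t_k\|^2\le\operatorname{tr}(TP_kT^\top)-\sum_{j=j_0}^k\mathbb E\|g_j-g_{j-1}\|^2,\tag{10}$$
$$\mathbb E\|\tilde t_k\|^2\le\min_{j_0\le j\le k}\Big\{\mathbb E\operatorname{diam}(\mathcal K_j)^2+\sum_{i=j+1}^k\tau_i\Big\},\tag{11}$$
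*and in the Gaussian case $\|\tilde t_k\|^2\in\mathcal S(\operatorname{tr}(TP_kT^\top))$. For arbitrary constraints,*
$$\mathbb E\|\tilde t_k\|^2\le\operatorname{tr}(TP_kT^\top)+\sum_{j=j_0}^k\|T\Phi_{k,j}\|^2\,\mathbb E\operatorname{dist}(z_j,\mathcal Z_j)^2.\tag{12}$$

**Proof:** Define $m_j=T\Phi_{k,j}e_j^\circ$ for $0\le j\le k$. By (6), the increment $m_j-m_{j-1}=T\Phi_{k,j}\eta_j$ is centered and independent of $\mathcal F_{j-1}$. Consequently,
$$\operatorname{tr}(TP_kT^\top)=\mathbb E\|m_0\|^2+\sum_{j=1}^k\tau_j.\tag{13}$$
Set $g_j=0$ for $j<j_0$. Each $g_j$ is $\mathcal F_j$-measurable, because the sets are used in chronological order. Also, $\tilde t_k=m_k-g_k$.

Validity gives $m_j\in\mathcal K_j$ for $j\ge j_0$. By Lemma 1(a), for $1\le j\le k$,
$$\|m_j-g_j\|^2\le\|(m_{j-1}-g_{j-1})+T\Phi_{k,j}\eta_j\|^2-\|g_j-g_{j-1}\|^2.\tag{14}$$
By induction, all terms are integrable. The first term on the right has expectation $\mathbb E\|m_{j-1}-g_{j-1}\|^2+\tau_j$. Summing and using (13) proves (10).

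Both $m_j$ and $g_j$ lie in $\mathcal K_j$, so summing from $j+1$ instead proves (11). Lemma 2, applied successively to (14), proves the Gaussian claim.

For (12), use the second inequality of Lemma 1(a), together with
$$\operatorname{dist}(m_j,\mathcal K_j)\le\|T\Phi_{k,j}\|\operatorname{dist}(z_j,\mathcal Z_j).\qquad∎$$

**Remark 9.** Bound (10) is classical for $L=0$. The new point is that it survives the use of any number of past constraints. By (11), a narrow constraint at one time continues to help later. The Gaussian bound is attained when there are no constraints and $Te_k^\circ$ is a centered scalar.

### 4.2. Stability Analysis

**Assumption 10.** There are $\alpha,\bar\tau>0$ and $\rho\in(0,1)$ such that $\|\Phi_{k,j}\|^2\le\alpha\rho^{k-j}$ for $k\ge j\ge0$, and $\operatorname{tr}\Sigma_k\le\bar\tau$ for $k\ge1$.

**Remark 11.** This assumption concerns only the baseline. It follows from the hypotheses of [1], applied to the unconstrained filter, together with the bounds on $Q_k,R_k$ used in the proof there.

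To see this, suppose $\|A_k\|\le\bar a$, $Q_k\ge\underline qI$ and $\underline pI\le P_k^x\le\bar pI$, with positive constants. The superscript $x$ denotes the state block. The covariance recursion gives
$$P_k^x\ge\Big(1+\frac{\underline q}{\bar a^2\bar p}\Big)F_k^xP_{k-1}^xF_k^{x\top}.$$
Iterating gives exponential decay of the state block of $\Phi_{k,j}$. Moreover, $\Sigma_k^x\le P_k^x$. The bounds on $M_k,C_k,Q_k,R_k$ control the attack blocks.

**Theorem 12.** *Let Assumption 10 hold, and let the constraints be valid.*

*(i) For every $L$ and $\|T\|\le1$, Algorithm 2 satisfies*
$$\mathbb E\|\tilde t_k\|^2\le\operatorname{tr}(TP_kT^\top)\le\alpha\rho^k\,\mathbb E\|\tilde x_0\|^2+\frac{\alpha\bar\tau}{1-\rho}.$$
*A bound of the form (1), for the state or for the attack, holds for Algorithm 2 under all valid constraints if and only if it holds for the baseline with the same $a,b,c$.*

*(ii) Run Algorithm 1 with $S_k=I$ and the infinite-horizon weights. Put $\bar w=\sup_k\|W_k\|\le\alpha/(1-\rho)$ and $\bar c=\sup_k\operatorname{tr}(W_k\Sigma_k)$. Then*
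$$\mathbb E\|e_k\|^2\le c_k:=\bar w(1-1/\bar w)^k\,\mathbb E\|\tilde x_0\|^2+\bar w\bar c,\tag{15}$$
$$\sup_N\sum_{k=1}^N\big(\mathbb E\|e_k\|^2-\operatorname{tr}P_k\big)<\infty.\tag{16}$$
*In the Gaussian case, $\|e_k\|^2\in\mathcal S(c_k)$.*

*(iii) In (ii), suppose also that $F_k$ is constant and that the sequence $(\eta_k,z_k-\mathcal Z_k)$ is stationary. Then $\mathbb E\|e_k\|^2$ converges geometrically to a limit that is at most $\lim_k\operatorname{tr}P_k$.*

**Proof:** (i) Combine (10), (13) and Assumption 10. For the "only if" direction, take every $\mathcal Z_k$ to be the whole space.

(ii) We have $I\le W_k\le\bar wI$. By (5),
$$F_k^\top W_kF_k=W_{k-1}-I\le(1-1/\bar w)W_{k-1}.\tag{17}$$
Substitute this in (8), use $\sigma_k\ge0$, and iterate to obtain (15). The Gaussian claim follows in the same way from Lemma 2 and
$$\|e_k\|_{W_k}^2\le\|W_k^{1/2}F_ke_{k-1}+W_k^{1/2}\eta_k\|^2.$$
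Since $W_N$ and $P_N$ are bounded, (9) gives (16).

(iii) The weight $W$ is now constant, and $e_k=f_k(e_{k-1})$, where
$$f_k(e)=\Pi^W_{z_k-\mathcal Z_k}(Fe+\eta_k).$$
By (17), each $f_k$ is Lipschitz in the $W$-norm with constant $\ell=(1-1/\bar w)^{1/2}<1$.

Put $e_k^{(j)}=f_k\circ\dots\circ f_{j+1}(0)$. Stationarity implies that $e_{k+1}^{(1)}$ and $e_k^{(0)}$ have the same law. Furthermore,
$$\|e_{k+1}^{(0)}-e_{k+1}^{(1)}\|\le\ell^k\|\eta_1\|_W,\qquad\|e_k-e_k^{(0)}\|\le\ell^k\|e_0\|_W.$$
By the triangle inequality in $L^2$, the sequence $(\mathbb E\|e_k\|^2)^{1/2}$ converges geometrically. Inequality (16) bounds its limit. ∎

### 4.3. Sharpness Analysis

We first record that no estimator can lower the bound $\operatorname{tr}P_k^x$ for all constraints, even when the attack is known to be nonnegative. The argument is standard and uses the two results in the Appendix.

**Proposition 13.** *Consider the Gaussian case with deterministic $u_k$ and $\hat x_0=\mathbb Ex_0$, and let the baseline be the MVUE. Let $\mathcal Z_k=\mathbb R^n\times\mathcal D$, where $\mathcal D$ contains balls of every radius. For any estimator of $x_k$ from $y_1,\dots,y_k$, the supremum of the mean-square error over deterministic attacks in $\mathcal D$ is at least $\operatorname{tr}P_k^x$.*

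**Proof:** Stack the attacks in $\vartheta$ and the outputs in $Y$, and subtract known terms. Then $Y=\mathsf H\vartheta+\zeta$, where $\zeta\sim\mathcal N(0,\mathsf N)$ and $\mathsf N>0$. The matrix $\mathsf H$ is block triangular and has full column rank by Assumption 3.

Gaussian regression on $\zeta$ gives $x_k=\Gamma Y+\Psi\vartheta+\xi$, where $\xi$ is centered and independent of $\zeta$. Apply the van Trees inequality with translates and dilates of one smooth prior, supported in ever larger balls in $\mathcal D^k$. The prior information tends to zero. The supremum is therefore at least
$$\mathbb E\|\xi\|^2+\operatorname{tr}\big(\Psi(\mathsf H^\top\mathsf N^{-1}\mathsf H)^{-1}\Psi^\top\big).$$
This is the error of the linear unbiased estimator $\Gamma Y+\Psi\hat\vartheta$, where $\hat\vartheta$ is the generalized least squares estimate. By [6], it is at least $\operatorname{tr}P_k^x$. ∎

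The next result is the converse of Theorem 7.

**Theorem 14.** *Consider the Gaussian case with $\Sigma_k>0$ for $1\le k\le N$. Run Algorithm 1 with deterministic weights $V_k>0$. The inequality*
$$\sum_{k=1}^N\mathbb E\|e_k\|_{S_k}^2\le\sum_{k=1}^N\operatorname{tr}(S_kP_k)$$
*holds for all valid constraints if and only if each $V_k$ is a positive multiple of the cost-to-go weight $W_k$ for horizon $N$.*

**Proof:** Scaling a weight does not change its projection, so Theorem 7 gives sufficiency.

Suppose $V_j$ is not a multiple of $W_j$. Then $V_ja$ and $W_ja$ are linearly independent for some vector $a$. Choose $\delta$ with $\delta^\top V_ja<0<\delta^\top W_ja$. For small $s>0$, the point $p=a+s\delta$ satisfies
$$\langle p,a-p\rangle_{V_j}\ge0,\qquad\|p\|_{W_j}>\|a\|_{W_j}.$$
Let $\mathcal H$ be the half-space in Lemma 1(b) for the weight $V_j$. By continuity, $\|\Pi_{\mathcal H}^{V_j}(e)\|_{W_j}>\|e\|_{W_j}$ on a neighborhood $U$ of $a$.

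Set $\mathcal Z_j=z_j-\mathcal H$ when $e_j^\circ\in U$, and impose no other constraint. These constraints are valid. The event $e_j^\circ\in U$ has positive probability because $\Sigma_j>0$. Apply Lemma 6 with the matrices $W_k$. Then $\mathbb E\sigma_j<0$, and all other $\sigma_k$ vanish. The cumulative error thus exceeds that of the baseline. ∎

The constraint in this proof reacts to the estimation error. Under fast sampling, a fixed set of constraint normals suffices, and the loss can be computed exactly.

Consider time-invariant Gaussian systems with $n_d=0$, indexed by a sampling period $h\downarrow0$, such that
$$F_h=I+hJ+o(h),\qquad\Sigma_h=h\Sigma+o(h),\tag{18}$$
where $J$ is Hurwitz and $\Sigma\ne0$. Run Algorithm 1 with constant weights $W_h\to W>0$. For $S>0$, define
$$\mathcal R_h=\sup_{\text{valid constraints}}\ \limsup_{N\to\infty}\frac1N\sum_{k=1}^N\mathbb E\|e_k\|_S^2,$$
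$$D=-(J^\top W+WJ),\qquad\mu=\min_{e\ne0}\frac{e^\top De}{e^\top Se}.$$

**Theorem 15.** *In this setting,*
$$\lim_{h\downarrow0}\mathcal R_h=\begin{cases}\operatorname{tr}(W\Sigma)/\mu,&\mu>0,\\ \infty,&\mu\le0.\end{cases}$$
*The value is approached by constraints $\mathcal Z_k=x_k-\mathcal K$, where $\mathcal K$ is a polyhedral cone independent of $k$ and $h$.*

**Proof:** We have $W_h-F_h^\top W_hF_h=hD+o(h)$. If $\mu>0$, this matrix is at least $h(\mu-o(1))S$. Averaging (8) gives the upper bound.

For the lower bound, fix $\mu'>\max(\mu,0)$ and a vector $a$ with $a^\top Da<\mu'a^\top Sa$. Choose a polyhedral cone $\mathcal K$ that has $a$ in its interior and on which $e^\top De\le\mu'e^\top Se$. Let $\varrho_h$ be the upper long-run average error for this cone. It suffices to consider a sequence $h\to0$ along which $\varrho_h$ is bounded.

In the rest of the proof, norms and inner products use $W_h$. These norms are uniformly equivalent for small $h$.

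Put $\Delta_k=e_k-e_k^u$. Since $e_k$ is the projection of $e_k^u$ onto a cone, we have $\sigma_k=\|\Delta_k\|^2$ and $\langle\Delta_k,e\rangle\ge0$ for all $e\in\mathcal K$. The cone contains a ball about $a$ of radius $\kappa>0$ independent of $h$. It also contains $e_{k-1}$ for $k\ge2$. Hence
$$\kappa\|\Delta_k\|\le\langle a,\Delta_k\rangle,\qquad\|\Delta_k\|\le\|(F_h-I)e_{k-1}\|+\|\eta_k\|.\tag{19}$$

For fixed $h$, the finiteness of $\varrho_h$ gives times $N_i\to\infty$ at which $\mathbb E\|e_{N_i}\|^2$ is bounded. Let $\operatorname{av}$ denote the limit of $N_i^{-1}\sum_{k=2}^{N_i}\mathbb E[\,\cdot\,]$. We pass to a subsequence on which the finitely many averages below converge.

Average the identity $e_k-e_{k-1}=(F_h-I)e_{k-1}+\eta_k+\Delta_k$. The left side telescopes, so the first inequality in (19) gives $\operatorname{av}\|\Delta_k\|=O(h)$. The second inequality implies, for every $b>0$,
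$$\|\Delta_k\|^2\le b\|\Delta_k\|+4\|(F_h-I)e_{k-1}\|^2+16b^{-2}\|\eta_k\|^4.$$
Indeed, at least one of the following holds: $\|\Delta_k\|\le b$, or $\|\Delta_k\|\le2\|(F_h-I)e_{k-1}\|$, or $b<\|\Delta_k\|\le2\|\eta_k\|$.

Take $b=h^{1/3}$ and use $\mathbb E\|\eta_k\|^4=O(h^2)$. This yields $\operatorname{av}\sigma_k=O(h^{4/3})$. Averaging (8) now gives
$$\operatorname{tr}(W_h\Sigma_h)=h\operatorname{av}\big[e_{k-1}^\top De_{k-1}\big]+o(h)\le h\mu'\varrho_h+o(h).$$
Thus $\liminf_h\varrho_h\ge\operatorname{tr}(W\Sigma)/\mu'$. Let $\mu'\downarrow\max(\mu,0)$. ∎

The steady-state covariance of the baseline tends to the solution of $JP+PJ^\top+\Sigma=0$. Suppose $P>0$. Since $\operatorname{tr}(W\Sigma)=\operatorname{tr}(DP)$, the limit in Theorem 15 equals $\operatorname{tr}(SP)$ exactly when $D$ is a positive multiple of $S$.

The customary weight $W=P^{-1}$ gives $D=P^{-1}\Sigma P^{-1}$. For the loss $S=P^{-1}$, its worst-case inflation factor is the mean eigenvalue of $P^{-1}\Sigma$ divided by the smallest one. If $\Sigma$ is singular, the factor is infinite for every $S>0$.

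## 5. Illustrative Examples

All three examples are Gaussian and use the state-only form.

### 5.1. Divergence of CARE

Let $n_d=0$, as [1] permits. Take $B=Q=I$, $R=1$, and
$$A=\begin{bmatrix}2&0\\1&0\end{bmatrix},\qquad C=[0\;\;1],\qquad u_k=(-1,0).$$
Let $\hat x_0=(1,0)$ and $x_0\sim\mathcal N(\hat x_0,I)$. The constraint is $x_k(1)\ge0$.

Here CARE performs a Kalman step and then projects. When the constraint is active, it sets $\hat x_k(1)=0$ and passes on a reduced covariance whose first row and column vanish.

**Proposition 16.** *This system satisfies the hypotheses of [1, Theorem 13], but CARE has $\mathbb E[\|\tilde x_k\|^2\mathbf 1_{\Omega_k}]\ge c\,4^k$ for some $c>0$.*

**Proof:** The constraint matrix has rank $1<2$, and $Q=I$. The covariance before projection is at least $(I+C^\top C)^{-1}\ge I/2$. By monotonicity of the Riccati map, it is at most the unconstrained Kalman covariance. The latter is bounded because $(A,C)$ is observable. The hypotheses therefore hold.

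At the first step, $\hat x_1^u(1)=1+\tfrac23(y_1-1)$. Hence the constraint is active if $y_1<-1/2$.

After any active step, the predicted covariance is $I$ and the gain is $(0,1/2)^\top$. The next estimate has first entry $-1$ before projection, whatever the measurement is. So $y_1<-1/2$ implies $\hat x_k(1)=0$ for all $k\ge1$.

The event
$$x_0(1)\ge0,\qquad x_1(1)\ge4,\qquad y_1<-1/2,\qquad w_k(1)\ge-k\ \text{ for all }k\ge1$$
has positive probability. On it, induction gives $x_k(1)\ge2^{k-1}+k+2$ for $k\ge1$. The true state is then always feasible, and $\|\tilde x_k\|\ge2^{k-1}$. ∎

Thus (1) fails for CARE, whether or not one conditions on feasibility. The gap is in [1, Claim 14], where one matrix in a quadratic inequality is replaced by another after comparing only their norms. For both of our algorithms, the expectation in Proposition 16 is bounded, by Remarks 4 and 11 and Theorem 12.

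### 5.2. Accumulation of Bias

Fix $\epsilon\in(0,1)$, and put $\theta=\sqrt\epsilon$, $q=\epsilon/(1-\epsilon)$ and $\gamma=\epsilon(2-\epsilon)$. Write $x_k=(r_k,s_k)$, and take
$$A=C=I,\quad B=0,\quad G=(1,0)^\top,\quad Q=qI,\quad R=\operatorname{diag}(1,1/\epsilon),\quad\tilde x_0\sim\mathcal N(0,I).$$
The MVUE has
$$K=\operatorname{diag}(1,\epsilon),\qquad F=\operatorname{diag}(0,1-\epsilon),\qquad\Sigma=\operatorname{diag}(1,\gamma),\qquad P_k=I.$$
Its mean-square error is $2$.

Impose the fixed constraint $r_k+\theta s_k\ge0$. Let the attack hold the state on the boundary:
$$d_k=-(r_k+\theta s_k)-w_k(1)-\theta w_k(2).$$
The constraint is then valid. Algorithm 2 has mean-square error at most $2$ at all times. By Theorem 12(iii), the cost-to-go version of Algorithm 1 has limiting error at most $2$.

For comparison, the constrained full-information estimator [11], with the attack unpenalized, minimizes
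$$\frac{(s_1'-\hat s_0)^2}{1+q}+\sum_{j=2}^k\frac{(s_j'-s_{j-1}')^2}{q}+\sum_{j=1}^k\Big[(y_j(1)-r_j')^2+\epsilon\,(y_j(2)-s_j')^2\Big]\tag{20}$$
subject to $r_j'+\theta s_j'\ge0$ for all $j$. It reports the last state of the minimizer.

**Proposition 17.** *For Algorithm 1 with $W_k=P_k^{-1}$, and for the estimator (20),*
$$\liminf_{k\to\infty}\mathbb E\|\tilde x_k\|^2\ge\frac1{8\pi\epsilon}.$$

**Proof:** Let $c_0=(2\pi)^{-1/2}$. A centered Gaussian $\chi$ of variance at least one satisfies $\mathbb E\chi_-\ge c_0$. Also, $(\chi+t)_-\ge\chi_--t$ for $t\ge0$. We show that both estimates of $s_k$ have limiting bias at least $c_0/(2\theta)$. The square of this number is the claimed bound.

*Projection.* Put $b_k=\hat s_k-\hat s_k^\circ$ and $\chi_k=v_k(1)+\theta(\hat s_k^\circ-s_k)$. The two terms in $\chi_k$ are independent and centered Gaussian. The Euclidean projection gives
$$b_k=(1-\epsilon)b_{k-1}+\frac\theta{1+\epsilon}\big(\chi_k+\theta(1-\epsilon)b_{k-1}\big)_-,\qquad b_0=0.$$
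Hence $b_k\ge0$, and
$$\mathbb Eb_k\ge\frac{1-\epsilon}{1+\epsilon}\,\mathbb Eb_{k-1}+\frac{\theta c_0}{1+\epsilon}.$$
It follows that $\liminf_k\mathbb Eb_k\ge c_0/(2\theta)$.

*Least squares.* Let $\hat s,\bar s\in\mathbb R^k$ be the $s$-parts of the constrained and unconstrained minimizers of (20). Put $b=\hat s-\bar s$ and $\chi_j=v_j(1)+\theta(\bar s_j-s_j)$. Again the two terms in $\chi_j$ are independent and centered Gaussian.

Eliminating $r'_j$ leaves the penalty $((y_j(1)+\theta s_j')_-)^2$. The optimality condition is therefore
$$Hb=\theta(\chi+\theta b)_-,\qquad H=\epsilon I+q^{-1}\Lambda+(1-\epsilon)\iota\iota^\top,$$
where $\Lambda$ is the Laplacian of the path on $k$ vertices and $\iota$ is the first coordinate vector.

Let $X$ be $H$ or $H+\epsilon I$, and put $\beta=2+4/q$. The matrix $I-X/\beta$ is tridiagonal, has nonnegative entries, and has norm at most $1-\epsilon/\beta$. The Neumann series shows that $X^{-1}$ has nonnegative entries. It also shows that the $(k,1)$ entry of $X^{-1}$ is at most $(1-\epsilon/\beta)^{k-1}/\epsilon$.

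Thus $b\ge0$, and so $(H+\epsilon I)\mathbb Eb\ge\theta c_0\mathbf 1$ entrywise. Since $(H+\epsilon I)\mathbf 1=2\epsilon\mathbf 1+(1-\epsilon)\iota$, we obtain
$$\mathbb Eb_k\ge\frac{c_0}{2\theta}\Big(1-\big[(H+\epsilon I)^{-1}\big]_{k1}\Big)\longrightarrow\frac{c_0}{2\theta}.\qquad∎$$

For this plant, the constant $\bar w\bar c$ in (15) is $2/\gamma$. The next theorem shows that no deterministic weight improves its order as $\gamma\to0$. This is why the sharp pointwise bound requires a second algorithm.

**Theorem 18.** *For this plant and the MVUE gain, Algorithm 1 with any deterministic weights $W_k>0$ satisfies*
$$\limsup_{k\to\infty}\ \sup_{\text{valid constraints}}\mathbb E\|\tilde x_k\|^2\ge\frac{1-\gamma}{16\gamma}.$$

**Proof:** Write $e_k^u=(\xi_k,\zeta_k)$. After scaling $W_k$, we have
$$\|e_k^u\|_{W_k}^2=(\xi_k+\beta_k\zeta_k)^2+\omega_k\zeta_k^2$$
for deterministic $\beta_k$ and $\omega_k>0$. Then $(W_k^{-1})_{22}=1/\omega_k$ and $(W_k^{-1})_{11}\ge1$. The variable $\xi_k=-v_k(1)$ is standard normal and independent of $\zeta_k$.

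By Lemma 1(b), a valid constraint can place $e_k$ anywhere in the $W_k$-ball with diameter $[0,e_k^u]$. For either coordinate $i$, it can therefore achieve
$$|e_k(i)|=\tfrac12\Big(|e_k^u(i)|+\|e_k^u\|_{W_k}\sqrt{(W_k^{-1})_{ii}}\Big).\tag{21}$$

Use (21) with $i=2$ at every step, and put $p_k=\mathbb Ee_k(2)^2$. For $t\ge0$, we have $\frac14(|\zeta|+\sqrt{\zeta^2+t})^2\ge\zeta^2+t/4$. Hence
$$p_k\ge\mathbb E\zeta_k^2+\frac1{4\omega_k}>0,\qquad\mathbb E\zeta_k^2\ge(1-\gamma)p_{k-1}.$$
If we instead switch to $i=1$ at time $k$, we obtain $\mathbb Ee_k(1)^2\ge\omega_k\mathbb E\zeta_k^2/4$.

Let $c$ be any finite number above the limit superior in the statement. For large $k$, both strategies have error at most $c$. Thus $p_k\le c$ and $1/\omega_k\ge\mathbb E\zeta_k^2/(4c)$. It follows that
$$p_k\ge\Big(1+\frac1{16c}\Big)(1-\gamma)\,p_{k-1}.$$
The sequence $p_k$ is positive and bounded, so the factor on the right is at most one. This gives $c\ge(1-\gamma)/(16\gamma)$. ∎

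### 5.3. Benefit of Past Constraints

Projection without feedback also never exceeds the error of the baseline. The last example shows that it can be arbitrarily worse than our algorithms.

Let $x_{k+1}=-ax_k$ and $y_k=x_k+v_k$, with $a>1$, $R=1$ and $x_0=0$. Impose $x_k\ge0$. Put $p=1-a^{-2}$ and take $\hat x_0\sim\mathcal N(0,p)$. The Kalman baseline has $P_k=p$, $F=-1/a$ and $\Sigma=p^2$.

**Proposition 19.** *For $k\ge2$, projection without feedback has mean-square error $p/2$. Algorithm 1, and Algorithm 2 with $L\ge1$, have mean-square error at most $p^2/2$.*

**Proof:** Without feedback, the error is $\min(e_k^\circ,0)$, whose mean square is $p/2$.

For both algorithms, the error has the form $\min(\zeta+\eta_k,0)$ with $\zeta\ge0$. For Algorithm 1, take $\zeta=Fe_{k-1}$ and note that $e_{k-1}\le0$. For Algorithm 2, take $\zeta=m_{k-1}-g_{k-1}$ and note that $\mathcal K_{k-1}=(-\infty,m_{k-1}]$ and $\mathcal K_k=[m_k,\infty)$.

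The absolute error is therefore at most $(\eta_k)_-$, whose mean square is $p^2/2$. ∎

The gain is at least a factor $1/p$, which is unbounded as $a\downarrow1$.

## 6. Conclusion

Under the standard rank condition, valid convex constraints can be used in attack-resilient estimation without increasing a prescribed mean-square loss. Projection feedback achieves this cumulatively when it is weighted by the cost-to-go of the error. The receding-horizon algorithm achieves it at every time, and so keeps the exact stability constants of the unconstrained filter.

The guarantees concern a chosen quadratic loss and do not order the full error covariance matrices. We also do not claim that a longer window helps in every instance.

## Appendix. Two Cited Results

**Van Trees inequality** (see [18]). Let $Y\mid\vartheta\sim\mathcal N(\mathsf H\vartheta,\mathsf N)$ with $\mathsf N>0$. Let $\vartheta$ have a smooth, compactly supported density with finite Fisher information matrix $\mathcal I_0$. Every estimator $\hat\psi(Y)$ satisfies
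$$\mathbb E\|\hat\psi-\Psi\vartheta\|^2\ge\operatorname{tr}\big(\Psi(\mathsf H^\top\mathsf N^{-1}\mathsf H+\mathcal I_0)^{-1}\Psi^\top\big).$$

**Global optimality of the MVUE** [6]. Consider (2) with deterministic unknown inputs, the rank condition, and an unbiased initial estimate. The recursive MVUE minimizes the mean-square state error among all linear unbiased estimators, whether or not they are recursive.

## References

[1] W. Wan, H. Kim, N. Hovakimyan, P. Voulgaris, Constrained attack-resilient estimation of stochastic cyber-physical systems, arXiv:2109.12255.

[2] F. Pasqualetti, F. Dörfler, F. Bullo, Attack detection and identification in cyber-physical systems, IEEE Trans. Automat. Control 58 (2013).

[3] P. K. Kitanidis, Unbiased minimum-variance linear state estimation, Automatica 23 (1987).

[4] S. Gillijns, B. De Moor, Unbiased minimum-variance input and state estimation for linear discrete-time systems, Automatica 43 (2007).

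[5] S. Z. Yong, M. Zhu, E. Frazzoli, A unified filter for simultaneous input and state estimation of linear discrete-time stochastic systems, Automatica 63 (2016).

[6] W. S. Kerwin, J. L. Prince, On the optimality of recursive unbiased state estimation with unknown inputs, Automatica 36 (2000).

[7] D. Simon, T. L. Chia, Kalman filtering with state equality constraints, IEEE Trans. Aerosp. Electron. Syst. 38 (2002).

[8] D. Simon, D. L. Simon, Kalman filtering with inequality constraints for turbofan engine health estimation, NASA/TM-2003-212111 (2003).

[9] N. Gupta, R. Hauser, Kalman filtering with equality and inequality state constraints, arXiv:0709.2791.

[10] A. W. Palmer, A. J. Hill, S. J. Scheding, Applying Gaussian distributed constraints to Gaussian distributed variables, arXiv:1606.02205.

[11] C. V. Rao, J. B. Rawlings, J. H. Lee, Constrained linear state estimation: a moving horizon approach, Automatica 37 (2001).

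[12] D. Astolfi, P. Bernard, R. Postoyan, L. Marconi, Constrained state estimation for nonlinear systems: a redesign approach based on convexity, IEEE Trans. Automat. Control 67 (2022).

[13] C.-I. C. Lee, Quadratic loss of order restricted estimators for treatment means with a control, Ann. Statist. 16 (1988).

[14] J. Freyberger, J. Kappenberg, Minimax choice of projection geometry under linear inequality constraints, arXiv:2609.32725.

[15] R. A. Howard, Dynamic Programming and Markov Processes, MIT Press, 1960.

[16] J. J. Moreau, Evolution problem associated with a moving convex set in a Hilbert space, J. Differential Equations 26 (1977).

[17] H. Tanaka, Stochastic differential equations with reflecting boundary condition in convex regions, Hiroshima Math. J. 9 (1979).

[18] R. D. Gill, B. Y. Levit, Applications of the van Trees inequality: a Bayesian Cramér–Rao bound, Bernoulli 1 (1995).
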